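# The Cost of Jitter in Sparse Variational Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression on $N$ observations is often made affordable by a variational approximation built on $M$ inducing points. For the squared exponential kernel and $D$-dimensional Gaussian covariates, Burt, Rasmussen and van der Wilk (2020) proved that $M=O((\log N)^D)$ is enough in exact arithmetic. Implementations, however, add a *jitter* $\epsilon$ to the diagonal of the inducing covariance matrix. We determine how far the guarantee extends to them. Even with optimal placement, keeping the evidence lower bound within a constant of the log marginal likelihood takes $\Theta((\log N)^D+\epsilon N(\log N)^{D/2})$ inducing points, and we find the exact constant in the second term. Jitter also separates initialization methods. If $\epsilon=N^{-a}$ with $a>1$, determinantal sampling still needs only $O((\log N)^D)$ points, while uniform subsampling and K-means need a power of $N$. For uniform subsampling we compute the exact exponent for every $a$ by solving a free boundary problem in the complex plane. The exponent is independent of $D$, has a phase transition, and vanishes only as $a\to\infty$.

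## 1 Introduction

Gaussian process (GP) regression has a closed-form posterior and marginal likelihood, but evaluating them directly takes $O(N^3)$ operations. The variational method of Titsias (2009a) lowers this to $O(NM^2)$ by summarizing the data through $M$ inducing points. The saving depends on how large $M$ has to be. Burt et al. (2019, 2020) answered this question for the squared exponential (SE) kernel with Gaussian covariates: order $(\log N)^D$ points are necessary and sufficient for a small KL-divergence to the posterior.

That theory assumes that the covariance matrix $K_{uu}$ of the inducing variables is inverted exactly. The matrix is badly conditioned, so software replaces it by $K_{uu}+\epsilon I$, often with $\epsilon=10^{-6}$. Burt et al. (2020, Section 7) prove that this jitter can only loosen their bounds, and report that the loss is usually a few nats. They also observe that uniform subsampling and K-means need many more points than determinantal sampling. Neither observation comes with a rate.

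We ask how far the polylogarithmic guarantee can be extended in these two directions, to positive jitter and to simpler initializations. The two questions turn out to be linked, because the jitter a method can tolerate depends on where it puts its points.

### 1.1 Our Contributions

- We find the smallest achievable gap in the evidence lower bound (ELBO) in the regime where jitter dominates, including its constant. The lower bound holds for all observations and all inducing inputs at once. The rate $(\log N)^D$ survives if and only if $\epsilon=O((\log N)^{D/2}/N)$. A fixed jitter eventually requires more inducing points than observations.
- For uniform subsampling with jitter $N^{-a}$, we find the exponent $\theta_*(a)$ at which the KL-divergence switches from diverging to vanishing. It matches optimal placement up to an explicit critical value of $a$ and is strictly worse beyond it.
- We prove a polynomial lower bound for K-means. The same argument covers eigenvalue truncation and other alternatives to jitter.

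| Inducing inputs | Jitter | Number needed |
|---|---|---|
| Optimal | any $\epsilon\le1$ | $\Theta((\log N)^D+\epsilon N(\log N)^{D/2})$ |
| Determinantal sample | $N^{-a}$, $a>1$ | $\Theta((\log N)^D)$ |
| Uniform subsample | $N^{-a}$, $a>0$ | $N^{\theta_*(a)+o(1)}$, with $\theta_*(a)>0$ |
| K-means centres | $N^{-a}$, $a\ge0$ | at least a positive power of $N$ |

*Table 1: Inducing points needed for a bounded ELBO gap, for the SE kernel and Gaussian covariates.*

### 1.2 Overview of this Paper

Section 2 fixes notation and discusses earlier work. Section 3 gives lower bounds for a fixed data set. Section 4 applies them to optimal placement, Section 5 to uniform subsampling and Section 6 to K-means. Section 7 discusses practical implications and limitations. The longer calculations are in the appendices.

## 2 Background and Notation

### 2.1 Sparse Variational Regression with Jitter

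Let $f\sim\mathcal{GP}(0,k)$ be observed at $X=(x_1,\dots,x_N)$ with Gaussian noise of variance $\sigma^2$. Write $y$ for the observations, $P$ for the posterior process, and $g_X$ for the vector of values of a function $g$ on $X$.

Take inducing inputs $Z=(z_1,\dots,z_M)$, with repetitions allowed, and a jitter $\epsilon\in(0,1]$. Adding jitter amounts to using the inducing variables $u=f_Z+\sqrt\epsilon\,\xi$ with independent standard normal $\xi$ (Titsias, 2009b). The approximate posterior $Q$ is the law of $f$ under $p(f\mid u)q(u)$, where $q$ is Gaussian. With the usual kernel matrices, set

$$Q_{ff}=K_{uf}^\top(K_{uu}+\epsilon I)^{-1}K_{uf},\qquad R=K_{ff}-Q_{ff},\qquad t=\operatorname{tr}R,$$

$$\Lambda=\log\det(K_{ff}+\sigma^2I)-\log\det(Q_{ff}+\sigma^2I)\ge0.$$

For the optimal $q$, the gap between the log marginal likelihood and the ELBO is

$$\Delta=\Delta_0+\tfrac12y^\top\left[(Q_{ff}+\sigma^2I)^{-1}-(K_{ff}+\sigma^2I)^{-1}\right]y,\qquad \Delta_0=\frac{t}{2\sigma^2}-\frac\Lambda2. \tag{1}$$

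Both summands of $\Delta$ are non-negative and decrease as $Q_{ff}$ grows in the semidefinite order. Adding a point or lowering the jitter therefore cannot increase $\Delta$.

The gap is a KL-divergence between joint laws of $(f,u)$. Hence $\mathrm{KL}[Q\|P]\le\Delta$, with equality when there is no jitter (Matthews et al., 2016). Our upper bounds are on $\Delta$. Our lower bounds on $\mathrm{KL}[Q\|P]$ hold for every Gaussian $q$.

We say that $y$ is *drawn from the prior* if $y\mid X,Z\sim\mathcal N(0,K_{ff}+\sigma^2I)$. In that case

$$\mathbb E[\Delta\mid X,Z]\le t/\sigma^2,\qquad \mathbb E[\Delta-\Delta_0\mid X,Z]\le(e^\Lambda-1)/2. \tag{2}$$

Indeed, the second expectation is half the trace of $(Q_{ff}+\sigma^2I)^{-1}R$. This trace is at most $t/\sigma^2$. The eigenvalues $\ell_i$ of the matrix are non-negative, so the trace is also at most $\prod_i(1+\ell_i)-1=e^\Lambda-1$. The first inequality in (2) is due to Burt et al. (2020, Section 4.1).

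Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and define

$$\|g\|_Z^2=\|g\|_{\mathcal H}^2+\epsilon^{-1}\|g_Z\|^2.$$

By the Woodbury identity, the covariance $r$ of $f$ given $u$ is the reproducing kernel for this norm. This gives the standard worst-case representations (see Kanagawa et al., 2018)

$$r(x,x)=\sup_{\|g\|_Z\le1}g(x)^2,\qquad c^\top Rc=\sup_{\|g\|_Z\le1}(c^\top g_X)^2. \tag{3}$$

### 2.2 Squared Exponential Kernel and Gaussian Covariates

We take $k(x,x')=e^{-\|x-x'\|^2/2}$ and independent covariates $x_n\sim\mathcal N(0,\beta^2I_D)$ with density $p$. For signal variance $v$ and lengthscale $\ell$, replace $(\epsilon,\sigma^2,\beta)$ by $(\epsilon/v,\sigma^2/v,\beta/\ell)$. Define $L$, $b$, $A$ and $\alpha>0$ by

$$L=\log N,\qquad b=2\beta^2,\qquad A=\cosh\alpha=1+1/b.$$

Thus $p(x)\propto e^{-\|x\|^2/b}$. Limits are taken as $N\to\infty$ with $D,\beta,\sigma$ fixed, and "with high probability" means with probability tending to one.

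The functions $e^{-\|x\|^2/2}x^m/\sqrt{m!}$, over multi-indices $m$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Each $g\in\mathcal H$ extends to an entire function. For a real unit vector $e$ and $w=w_1+iw_2\in\mathbb C$, it satisfies

$$|g(we)|^2\le\|g\|_{\mathcal H}^2\,e^{2w_2^2}. \tag{4}$$

When $D=1$, the space consists of the entire functions that are real on $\mathbb R$ and have

$$\|g\|_{\mathcal H}^2=\frac1\pi\int_{\mathbb C}|g(w)|^2e^{-2w_2^2}\,dw_1dw_2<\infty. \tag{5}$$

The spectral distribution of $k$ is standard normal. Consequently $\|g\|_{\mathcal H}^2\le e^{W^2/2}\int g^2$ if $g$ contains only frequencies of norm at most $W$.

Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of $K_{ff}$. By Burt et al. (2020, Sections 4.3 and 5.1), there is a constant $C$ such that for large $N$,

$$\mathbb E\sum_{m>CL^D}\tilde\lambda_m\le1/N. \tag{6}$$

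In particular $d:=\sum_m\min(1,\tilde\lambda_m/\sigma^2)=O_P(L^D)$.

### 2.3 Numerical Stability and Related Bounds

The best lower bound we know of in this setting is that $\Delta$ diverges when $M=o(L^D)$ (Burt et al., 2020, Section 6.5). It carries over to positive jitter by monotonicity, but does not depend on $\epsilon$.

Terenin et al. (2024) control the conditioning of $K_{uu}$ through the separation of the inducing inputs. Their work builds on interpolation theory, where the tension between accuracy and conditioning is classical (Schaback, 1995). Xun (2026) expresses the gap, up to a factor of two, as an approximation error of the inducing subspace, and treats jitter by augmenting the features. Bach (2013) bounds the error of uniform subsampling through the largest leverage score. These works do not determine how $M$ must scale with the jitter.

Section 5 is closest to work on extrapolating analytic functions from noisy samples (Demanet and Townsend, 2019; Batenkov et al., 2019). The idea that a poor node distribution can only give fast convergence at the price of instability appears in Platte et al. (2011). Batenkov et al. use weighted potential theory with a sampling window chosen to suit the noise level. Here the window is dictated by $M$ and can be much shorter, which leads to a different extremal problem.

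## 3 Lower Bounds for a Fixed Data Set

An approximation must be poor if some function is visible in the data but hidden by the jitter at the inducing inputs. The two lemmas in this section make this precise for any kernel. Let $J(x)=x-1-\log x$.

**Lemma 1.** *Every non-zero $g\in\mathcal H$ satisfies $\|R\|_{\rm op}\ge\|g_X\|^2/\|g\|_Z^2$. If $\|R\|_{\rm op}\ge\sigma^2$, then for every $y$,*

$$\mathrm{KL}[Q\|P]\ge\tfrac12J(\|R\|_{\rm op}/\sigma^2).$$

*Proof.* The first claim is (3) with $c=g_X$. For the second, let $c$ be a leading unit eigenvector of $R$. The variance of $c^\top f_X$ is at most $\sigma^2$ under $P$ and at least $c^\top Rc$ under $Q$. Two univariate Gaussians with variance ratio $x$ have KL-divergence at least $J(x)/2$, and $J$ increases on $[1,\infty)$. Passing to a marginal cannot increase the divergence. ∎

**Corollary 2.** *There is $c>0$ such that, with high probability, $\|R\|_{\rm op}\ge c\,\epsilon N/M$ for all $M$ and $Z$. Hence $\inf_{Z,y}\mathrm{KL}[Q\|P]\to\infty$ in probability if $M=o(\epsilon N)$.*

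*Proof.* For $g=k(\cdot,0)$ we have $\|g\|_Z^2\le2M/\epsilon$ and $\|g_X\|^2/N\to\int g^2p>0$. ∎

To obtain a sharp constant we use one test function for each observation.

**Lemma 3.** *For any $g_1,\dots,g_N\in\mathcal H$ and $\eta\in(0,1)$,*

$$\sum_ng_n(x_n)\le\Big(\frac{2\sigma^2\Delta_0}{1-\eta}\sum_n\|g_n\|_Z^2\Big)^{1/2}+\Big(\frac{\sigma^2d}{\eta}\sum_n\|g_n\|_{\mathcal H}^2\Big)^{1/2}.$$

*Proof.* We first compare $\Delta_0$ with a filtered trace, in the spirit of Xun (2026, Theorem 2.1). Differentiating the log determinant along $Q_{ff}+sR$ gives

$$2\sigma^2\Delta_0=\int_0^1\operatorname{tr}\Big(R\big[I-\sigma^2(Q_{ff}+sR+\sigma^2I)^{-1}\big]\Big)\,ds.$$

The integrand is non-negative. For $s\ge\eta$ we have $Q_{ff}+sR\succeq\eta K_{ff}$, so the bracket dominates $S=\eta K_{ff}(\eta K_{ff}+\sigma^2I)^{-1}$. Since $S\succeq S^2$,

$$2\sigma^2\Delta_0\ge(1-\eta)\operatorname{tr}(SRS).$$

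Split $g_n(x_n)$ into the $n$th entries of $S(g_n)_X$ and $(I-S)(g_n)_X$. By (3), the first is at most $[SRS]_{nn}^{1/2}\|g_n\|_Z$. The second is at most $[(I-S)K_{ff}(I-S)]_{nn}^{1/2}\|g_n\|_{\mathcal H}$. Sum over $n$, apply Cauchy–Schwarz, and use

$$\operatorname{tr}\big((I-S)K_{ff}(I-S)\big)\le\sum_m\min(\tilde\lambda_m,\sigma^2/\eta)\le\sigma^2d/\eta.\qquad∎$$

## 4 Optimally Placed Inducing Points

In this section the inducing inputs may lie anywhere in $\mathbb R^D$ and may depend on $X$ and $y$. The lower bound therefore applies after any amount of gradient-based training.

**Theorem 4.** *Fix $\gamma>0$, let $\epsilon$ depend on $N$, and put*

$$T=\frac{(2\beta)^D}{2\,\Gamma(D/2+1)}\cdot\frac{\epsilon N}{\sigma^2}\,(\log N)^{D/2}.$$

1. *There are deterministic inducing inputs with $M=O(L^D+T)$ such that $\mathbb E\Delta\le\gamma$ for large $N$ when $y$ is drawn from the prior.*
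2. *Suppose $T/L^D\to\infty$ and $M\sim T/\gamma$. Then $\inf_Z\inf_y\Delta\to\gamma$ in probability. A deterministic choice of $Z$ attains $\Delta\to\gamma$ in probability when $y$ is drawn from the prior.*

**Remark 5.** With monotonicity and the lower bound recalled in Section 2.3, this gives the first row of Table 1.

For the second row, sample $Z$ from an $M$-determinantal point process with matrix $K_{ff}+\epsilon I$. The Nyström residual of this matrix has expected trace at most $(M+1)\sum_{m>M}(\tilde\lambda_m+\epsilon)$ (Belabbas and Wolfe, 2009). Its diagonal entry at an unselected point is $R_{nn}+\epsilon$, and $R_{nn}\le\epsilon$ at a selected point. By (6), taking $M=\lceil CL^D\rceil$ gives

$$\mathbb Et\le M\epsilon+(M+1)(N\epsilon+1/N).$$

This tends to zero if $\epsilon=N^{-a}$ with $a>1$.

### 4.1 The Lower Bound

Let $G_W$ be the characteristic function of the uniform distribution on the ball of radius $W$. Let $n_W$ be the volume of this ball divided by $(2\pi)^D$. Then $G_W(0)=1$ and $\int G_W^2=1/n_W$. Since $(\int\sqrt p)^2=(4\pi b)^{D/2}$,

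$$T=\frac{\epsilon N}{2\sigma^2}\,n_{\sqrt{2L}}\Big(\int\sqrt p\Big)^2. \tag{7}$$

This form explains the constant. The data resolve frequencies up to about $W=\sqrt{2L}$, which gives $n_W$ degrees of freedom per unit volume (Landau, 1967). Inducing inputs of density $M\rho$ then leave a variance of about $\epsilon n_W/(M\rho(x))$ at $x$. Its average under $p$ is smallest for $\rho\propto\sqrt p$.

*Proof of the lower bound in Theorem 4.* Fix $\eta\in(0,1)$ and a ball $\mathcal B$. Apply Lemma 3 with

$$W=\sqrt{2(1-\eta)L},\qquad \chi=p^{-1/2}\mathbf 1_{\mathcal B},\qquad g_n=\chi(x_n)\,G_W(\cdot-x_n).$$

The weight $\chi$ is bounded, and $\|G_W\|_{\mathcal H}^2\le N^{1-\eta}$ for large $N$. Therefore

$$\sum_ng_n(x_n)=N\Big(\int_{\mathcal B}\sqrt p+o_P(1)\Big),\qquad\sum_n\|g_n\|_{\mathcal H}^2=O(N^{2-\eta}),$$

and the last term in Lemma 3 is $o_P(N)$.

We next bound $N^{-1}\sum_ng_n(z)^2$ uniformly in $z$. Its mean is $\int_{\mathcal B}G_W(z-x)^2dx\le1/n_W$. The function $G_W^2$ is the characteristic function of a probability measure $\pi$. For every $z$, the deviation from the mean is thus at most

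$$\int\Big|\frac1N\sum_n\chi(x_n)^2e^{-i\omega\cdot x_n}-\mathbb E\big[\chi(x_1)^2e^{-i\omega\cdot x_1}\big]\Big|\,d\pi(\omega).$$

This quantity does not depend on $z$ and has expectation $O(N^{-1/2})$. Hence, uniformly in $Z$,

$$\sum_n\|g_n\|_Z^2\le O(N^{2-\eta})+(1+o_P(1))\frac{MN}{\epsilon\,n_W}.$$

For $M\sim T/\gamma$ the second term has order $N^2$ and dominates. Lemma 3 now gives

$$\inf_Z\Delta_0\ge(1-\eta-o_P(1))\,\frac{\epsilon Nn_W}{2\sigma^2M}\Big(\int_{\mathcal B}\sqrt p\Big)^2.$$

Let $\eta\downarrow0$ and $\mathcal B\uparrow\mathbb R^D$. By (1) and (7), $\inf_{Z,y}\Delta\ge\gamma-o_P(1)$. ∎

### 4.2 A Matching Construction

The bound is attained by a lattice whose points are repeated so as to average out the jitter. Appendix A proves the following estimate.

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $m\ge1$ depend on $N$. There are at most $(1+o(1))m+O(L^D)$ deterministic inducing inputs for which*

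$$\frac{\mathbb Et}{2\sigma^2}\le(1+o(1))\,\frac{(1+\eta)^D}{1-\eta}\,\frac Tm+o(1).$$

*Proof of the upper bounds in Theorem 4.* Part 1 follows from (2) with $m$ a large multiple of $1+T$.

For part 2, take $m=(1-\eta)M$ and add arbitrary points to reach $M$. Letting $\eta\to0$ slowly enough gives

$$\mathbb E\Delta_0+\tfrac12\mathbb E\Lambda=\frac{\mathbb Et}{2\sigma^2}\le\gamma+o(1).$$

The lower bound and $\Delta_0\ge0$ imply $\mathbb E(\gamma-\Delta_0)_+\to0$. Hence $\mathbb E|\Delta_0-\gamma|\to0$ and $\mathbb E\Lambda\to0$. The second inequality in (2) then gives $\Delta-\Delta_0\to0$ in probability. ∎

## 5 Uniformly Subsampled Inducing Points

Now let $Z$ be a uniformly random subset of the covariates. By exchangeability we may take it to be the first $M$ of them. The subsample reaches radius about $\sqrt{b\log M}$, while the data reach $\sqrt{b\log N}$. The approximation has to extrapolate across the difference, and extrapolation amplifies the jitter.

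### 5.1 The Critical Exponent

In this section and Appendices B and C, sums over $j$ run over the odd positive integers. For a parameter $\tau>\alpha$ define

$$c_j=\frac1{\cosh j\tau-A},\qquad e_j=c_j\sinh j\tau-1=c_j(A-e^{-j\tau}),$$

$$\phi(s)=\sum_jc_j\cosh js,\qquad Y(s)=\frac1{2\sinh s}-\sum_je_j\sinh js,$$

$$V(s)=\frac{\phi(\tau/2)^2}{b}+2\int_s^{\tau/2}Y(v)\phi'(v)\,dv,\qquad V_*=\min_{0\le s\le\tau/2}V(s).$$

Then set

$$\theta(\tau)=\frac{\phi(0)^2}{bV_*},\qquad a(\tau)=\frac{V(0)}{V_*}-\theta(\tau),\qquad a_c=1-\frac{\tanh(\alpha/2)}{\alpha/2}. \tag{8}$$

The *critical curve* $\mathcal C$ consists of the segment $\{(a,1-a):0\le a\le a_c\}$ and the arc $\{(a(\tau),\theta(\tau)):\tau>\alpha\}$. It depends only on $\beta$.

**Lemma 7.** *The functions $a(\tau)$ and $\theta(\tau)$ are real analytic, with $0<\theta(\tau)\le1<a(\tau)+\theta(\tau)$. As $\tau\downarrow\alpha$, they tend to $a_c$ and $1-a_c$. As $\tau\to\infty$, we have $a(\tau)\to\infty$ and $\theta(\tau)\sim4A^{-a(\tau)}/(e\,b\log A)$.*

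The proof is in Appendix C. By continuity, every pair with $a\ge0$ and $\theta>0$ is a positive multiple of a point of $\mathcal C$. This multiple determines the divergence.

**Theorem 8.** *Let $\epsilon=N^{-a+o(1)}$ and let $Z$ be a uniform subsample of size $M=N^{\theta+o(1)}$, where $a\ge0$ and $0<\theta\le1$. Write $(a,\theta)=\mu\,(a_0,\theta_0)$ with $(a_0,\theta_0)\in\mathcal C$. For every $\delta>0$, the following hold with high probability.*

1. *If $y$ is drawn from the prior, then $\mathrm{KL}[Q\|P]\le\Delta\le N^{1-\mu+\delta}$.*
2. *If $\mu<1$, then $\mathrm{KL}[Q\|P]\ge N^{1-\mu-\delta}$ for all $y$.*

**Corollary 9.** *The curve $\mathcal C$ is the graph of a strictly decreasing function $\theta_*:[0,\infty)\to(0,1]$. If $\theta<\theta_*(a)$, then $\inf_y\mathrm{KL}[Q\|P]\to\infty$ in probability. If $\theta>\theta_*(a)$ and $y$ is drawn from the prior, then $\Delta\to0$ in probability. Moreover,*

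$$\theta_*(a)=1-a\ \text{ for }a\le a_c,\qquad\theta_*(a)>1-a\ \text{ for }a>a_c,$$

$$\theta_*(a)\sim\frac{4}{e\,b\log A}\,A^{-a}\quad\text{as }a\to\infty.$$

**Remark 10.** Since $\theta_*(a)\to0$, monotonicity in $\epsilon$ shows that any positive power of $N$ suffices when there is no jitter. The polynomial cost of uniform subsampling is therefore caused by the jitter.

### 5.2 Structure of the Argument

By (3), we must find how large a function with $\|g\|_Z\le1$ can be outside the subsample. There are three steps.

1. On the spatial scale $\sqrt L$, the function $L^{-1}\log|g|^2$ is subharmonic and lies below two obstacles, one from the prior and one from the inducing inputs. We construct the largest such function explicitly.
2. The maximum principle turns this function into an upper bound on $r(x,x)$.
3. An extension theorem turns it into a test function for Lemma 1.

The first step is the following result, proved in Appendix B.

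**Proposition 11.** *Let $\tau>\alpha$, $\mu>0$ and $(a,\theta)=\mu\,(a(\tau),\theta(\tau))$. Put $\mathcal I=[-\sqrt{b\theta},\sqrt{b\theta}]$. There are a bounded open set $\mathcal D\subset\mathbb C$ containing $\mathcal I$ and a continuous subharmonic function $U:\mathbb C\to\mathbb R$, with $U(\bar w)=U(w)$, such that:*

- *(U1) $U(w)\le2w_2^2$, with equality outside $\mathcal D$;*
- *(U2) $U(w)=w^2/b-a-\theta$ on $\mathcal I$, and $U$ is harmonic in $\mathcal D\setminus\mathcal I$;*
- *(U3) $\max_{w\in\mathbb R}\,(U(w)-w^2/b)=-\mu$.*

### 5.3 The Upper Bound

We first identify the obstacle created by the inducing inputs.

**Lemma 12.** *In the setting of Theorem 8, fix $0<\theta'<\theta$ and $\delta>0$. With high probability, every $g$ with $\|g\|_Z\le1$ satisfies*

$$g(x)^2\le N^{-a-\theta+\delta}e^{\|x\|^2/b}\qquad\text{whenever }\|x\|^2\le b\theta'L.$$

*Proof.* Choose $\eta>0$ with $D\eta<\min(\delta,\theta-\theta')$, and an integer $m$ with $2m\eta>a+\theta$. Tile space by cubes of side $h=N^{-\eta}$. Derivatives of order $m$ are uniformly bounded on the unit ball of $\mathcal H$. On each cube, $g$ is therefore within $O(h^m)$ of a polynomial of degree less than $m$.

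In the unit cube, fix small disjoint balls around the nodes of an interior tensor grid with $m$ nodes per axis. Interpolation depends continuously on the nodes. If the balls are small enough, the supremum of any such polynomial is thus at most a constant times its largest absolute value on any tuple consisting of one point from each ball. Copy these balls into every cube by scaling.

In the cube containing $x$, each ball receives on average at least $cMh^De^{-\|x\|^2/b}$ inducing inputs. For $\|x\|^2\le b\theta'L$, this exceeds a positive power of $N$. By Chernoff's bound and a union bound, with high probability all these balls receive at least half their mean.

The cube then contains $n_x\ge\frac c2Mh^De^{-\|x\|^2/b}$ disjoint tuples of inducing inputs. Since $\|g_Z\|^2\le\epsilon$, on one tuple $g^2$ sums to at most $\epsilon/n_x$. Hence $g(x)^2=O(\epsilon/n_x+h^{2m})$, which gives the claim. ∎

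*Proof of Theorem 8, part 1.* Fix $0<\mu'<\mu$. Choose $\tau$ so that $(a',\theta')=\mu'(a(\tau),\theta(\tau))$ satisfies $\theta'<\theta$ and $a'+\theta'<a+\theta$. If $(a_0,\theta_0)$ is on the arc, its own parameter works. If it is on the segment, any $\tau$ close enough to $\alpha$ works, by Lemma 7. Let $U$ be given by Proposition 11 for $(a',\theta')$.

Take $g$ with $\|g\|_Z\le1$ and a real unit vector $e$. The function

$$w\mapsto L^{-1}\log|g(\sqrt L\,we)|^2$$

is subharmonic or identically $-\infty$. It is at most $U$ outside $\mathcal D$ by (4). On the event of Lemma 12, applied with $\delta=a+\theta-a'-\theta'$, it is at most $U$ on $\mathcal I$. By the maximum principle on $\mathcal D\setminus\mathcal I$, it is at most $U$ everywhere. Now (3) and (U3) give

$$r(x,x)\le\min\big(1,\,N^{-\mu'}e^{\|x\|^2/b}\big)\qquad\text{for all }x\in\mathbb R^D.$$

The right side has mean $O(N^{-\mu'}L^{D/2})$ under $p$. Therefore $t=O_P(N^{1-\mu'}L^{D/2})$. Apply (2) and Markov's inequality, and let $\mu'\uparrow\mu$. ∎

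### 5.4 The Lower Bound

We use the one-variable case of the $L^2$ extension theorem.

**Lemma 13 (Ohsawa and Takegoshi, 1987).** *There is an absolute constant $C$ with the following property. For every continuous subharmonic $\psi:\mathbb C\to\mathbb R$ and every $x_*\in\mathbb C$, there is an entire function $F$ with $F(x_*)=e^{\psi(x_*)/2}$ and*

$$\int_{\mathbb C}\frac{|F(w)|^2e^{-\psi(w)}}{(1+|w-x_*|^2)^2}\,dw_1dw_2\le C.$$

*Proof of Theorem 8, part 2.* On the segment of $\mathcal C$ we have $\mu=a+\theta$, and the claim follows from Corollary 2 and Lemma 1. Otherwise let $U$ be given by Proposition 11, and let $w_*$ attain the maximum in (U3). Since $U\le0$ on $\mathbb R$, we have $w_*^2/b\le\mu$.

*The test function.* Fix $\eta\in(0,1/2)$. Apply Lemma 13 with

$$\psi(w)=(1-2\eta)\,L\,U(w/\sqrt L),\qquad x_*=\sqrt L\,w_*,$$

and put $\Psi(w)=F(w)e^{-\eta(w-x_*)^2}$. The squared modulus of the Gaussian factor is $e^{-2\eta|w-x_*|^2+4\eta w_2^2}$, so

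$$\int_{\mathbb C}|\Psi|^2e^{-\psi-4\eta w_2^2}\,dw_1dw_2\le C_\eta. \tag{9}$$

Replacing $\Psi(w)$ by $(\Psi(w)+\overline{\Psi(\bar w)})/2$ makes it real on $\mathbb R$ and preserves both (9) and $\Psi(x_*)$. By (U1), $\psi+4\eta w_2^2\le2w_2^2$. Write $x=(x^{(1)},x')$ and define the deterministic function

$$g(x)=\Psi(x^{(1)})\,e^{-\|x'\|^2/2}.$$

By (5), (9) and the product form of the orthonormal basis, $\|g\|_{\mathcal H}=O(1)$.

The function $U$ is uniformly continuous on horizontal strips. Hence $\psi$ changes by $o(L)$ over bounded distances near the real axis. The sub-mean-value inequality on unit discs turns (9) into

$$|\Psi(w)|^2\le e^{\psi(w_1)+o(L)}\qquad\text{uniformly for }|w_2|\le1. \tag{10}$$

*It is small at the inducing inputs.* With high probability every inducing input has $|z^{(1)}|\le\sqrt{b\log M}$. On this range, (10), (U2) and the boundedness and continuity of $U$ on $\mathbb R$ give

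$$\Psi(z^{(1)})^2\le N^{-a-\theta+O(\eta)+o(1)}e^{(z^{(1)})^2/b}.$$

Integrate over this range against the Gaussian density, sum over the $M$ points, and apply Markov's inequality. With high probability,

$$\|g\|_Z^2\le N^{O(\eta)+o(1)}.$$

*It is large on the data.* By (10) and Cauchy's estimate, $|\Psi'|\le N^{o(1)}\Psi(x_*)$ on $[x_*-1,x_*+1]$. So $\Psi\ge\Psi(x_*)/2$ on an interval of length $N^{-o(1)}$ around $x_*$.

The number of covariates with $x^{(1)}$ in this interval and $\|x'\|\le1$ is binomial with mean $N^{1-w_*^2/b-o(1)}$. The mean diverges because $w_*^2/b\le\mu<1$. Also $\Psi(x_*)^2\ge N^{U(w_*)}$, because $U(w_*)\le0$. With high probability, therefore,

$$\|g_X\|^2\ge N^{1-w_*^2/b+U(w_*)-o(1)}=N^{1-\mu-o(1)}.$$

Lemma 1 completes the proof when $\eta$ is small enough. ∎

*Proof of Corollary 9.* When $\mu<1$ and $y$ is drawn from the prior, Theorem 8 gives $\Delta=N^{1-\mu+o_P(1)}$. Any pair $(a,\theta)$ can be scaled into this range. It follows that $\mu$ is uniquely determined by $(a,\theta)$. By the monotonicity of $\Delta$, it is non-decreasing in both arguments.

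Thus $\mathcal C=\{\mu=1\}$. If it contained two points on a horizontal or vertical line, it would contain the segment between them. This is impossible, because $a(\tau)$ and $\theta(\tau)$ are non-constant analytic functions. So $\mathcal C$ is a strictly decreasing graph, with $\mu>1$ above it and $\mu<1$ below it. The remaining claims follow from Lemma 7. ∎

## 6 Inducing Points that Avoid the Tails

A simpler test function gives a lower bound for every method that keeps its points in the bulk of the data. Put $\kappa=1/\log A$, and note that $\kappa>b$.

**Proposition 14.** *Let $\epsilon\ge N^{-a}$. Suppose $0<\nu<\kappa$ and $\kappa J(\nu/\kappa)>a+1$. There is $c>0$ such that, with high probability, $\mathrm{KL}[Q\|P]\ge N^c$ for all $y$ and all choices of at most $N$ inducing inputs in the ball $\|z\|^2\le\nu L$.*

*Proof.* Choose $\kappa'\in(\nu,\kappa)$ with $\kappa'J(\nu/\kappa')>a+1$, and let $n=\lfloor\kappa'L\rfloor$. Take the basis function

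$$g(x)=e^{-\|x\|^2/2}(x^{(1)})^n/\sqrt{n!}.$$

Since $n!\ge(n/e)^n$, it satisfies $g^2\le e^{-nJ(\nu L/n)}$ on the ball. Hence $\|g\|_Z^2\le2$ for large $N$.

On the unit ball centred at $(\sqrt{n/A},0,\dots,0)$, Stirling's formula gives $g^2=e^{-nJ(1/A)+o(L)}$. The number of covariates in this ball has mean $Ne^{-n(1-1/A)+o(L)}$. The product of these two quantities is $NA^{-n}e^{o(L)}=N^{1-\kappa'/\kappa+o(1)}$. In particular the mean diverges, so $\|g_X\|^2\ge N^{1-\kappa'/\kappa-o(1)}$ with high probability. Apply Lemma 1. ∎

**Corollary 15.** *For every $a\ge0$:*

1. *The exponent for uniform subsampling satisfies $\theta_*(a)\ge1-\sqrt{a+1}/\beta$.*
2. *Let $Z$ minimize the K-means objective $\sum_n\min_m\|x_n-z_m\|^2$, and put $\theta_K=A^{-a-1}/36$. If $\epsilon\ge N^{-a}$ and $M\le N^{\theta_K}$, then $\inf_y\mathrm{KL}[Q\|P]\to\infty$ in probability.*

*Proof.* With high probability a uniform subsample of size $N^\theta$ lies in $\|z\|^2\le(b\theta+o(1))L$. Since $J(x)\ge(1-x)^2/2$ on $(0,1]$, we have $\kappa J(b\theta/\kappa)\ge\beta^2(1-\theta)^2$. This proves part 1.

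Appendix D shows that, with high probability, the K-means centres lie in $\|z\|^2\le\nu L$ for $\nu=13b\theta_K$. Since $\kappa>b$ and $36/13>e$,

$$\kappa J(\nu/\kappa)\ge\kappa\big(\log(\kappa/\nu)-1\big)>a+1.\qquad∎$$

**Remark 16 (other forms of stabilization).** Let $u=\Pi f_Z+\xi$ for a matrix $\Pi$ and independent Gaussian noise $\xi$, possibly zero. Suppose that $\Pi^\top\operatorname{Cov}(u)^{-1}\Pi$, the matrix used in place of $K_{uu}^{-1}$, has norm at most $1/\epsilon$. This covers discarding eigenvalues below $\epsilon$, and discarding points until no such eigenvalue remains.

The weights $\varpi(x)$ that $\mathbb E[f(x)\mid u]$ puts on $f_Z$ then satisfy $\|\varpi(x)\|^2\le1/\epsilon$. For $\|g\|_{\mathcal H}=1$, the kernel $k-g\otimes g$ is positive semidefinite. Hence $R\succeq\tilde g_X\tilde g_X^\top$, where $\tilde g(x)=g(x)-\varpi(x)^\top g_Z$. If $\kappa J(\nu/\kappa)>a+2$, the test function above has $\|g_Z\|^2\le\epsilon/N$, so $\|\tilde g_X-g_X\|\le1$. Proposition 14 therefore holds for all these schemes with $a+2$ in place of $a+1$.

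## 7 Practical Considerations

**Choosing the jitter.** The relevant quantity is $\epsilon N/\sigma^2$, so the jitter should shrink roughly like $\sigma^2/N$. Once jitter dominates, the best gap is about $T/M$, and halving it requires twice as many points. For example, take $D=2$, $\beta=3$, $N=10^6$, $\sigma^2=10^{-2}$ and $\epsilon=10^{-6}$. The leading-order formula asks for about 25,000 points to reach a gap of one nat. This figure is only indicative, since the theorem is asymptotic.

**Choosing the inducing inputs.** Stable computation requires inducing inputs in the tails of the data. Uniform subsampling is especially poor at short lengthscales. If the lengthscale is a tenth of the covariate standard deviation and $\epsilon=N^{-3}$, Corollary 15 shows that it needs at least $N^{0.8-o(1)}$ points. Determinantal sampling needs $O((\log N)^D)$. This is a possible mechanism for the differences seen by Burt et al. (2020), although their data sets fall outside our assumptions.

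**Limitations.** We keep the hyperparameters fixed and analyze the regularized formulas, without modelling rounding errors. The exact constant in Theorem 4 concerns the ELBO gap. For $\mathrm{KL}[Q\|P]$ under optimal placement, when jitter dominates, we only place the required $M$ between orders $\epsilon N$ and $\epsilon N(\log N)^{D/2}$. The K-means result concerns global minimizers, and we do not claim that its exponent is sharp.

## 8 Conclusions

The polylogarithmic guarantee for sparse variational regression extends to jitter of order $(\log N)^{D/2}/N$, and for the ELBO gap it extends no further. It does not extend to uniform subsampling or K-means at any polynomially small jitter. For uniform subsampling, the curve (8) gives the exact trade-off between numerical precision and the number of inducing points. The corresponding curves for K-means and for anisotropic covariates remain to be found.

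## Appendix A. Proof of the Lattice Bound

We prove Lemma 6. Let $W=(1+\eta)\sqrt{2L}$ and $h=\pi/W$, and define

$$F(x)=n_WG_W(x)\,e^{-\eta\|x\|^2/2}.$$

Its Fourier transform is $\hat F(\omega)=\Pr(\|\omega+\sqrt\eta\,\xi\|\le W)$, where $\xi$ is standard normal.

*Error without jitter.* Poisson summation gives

$$h^D\sum_{z\in h\mathbb Z^D}F(x-z)e^{i\omega\cdot z}=\sum_{l\in\mathbb Z^D}\hat F(\omega+2Wl)\,e^{i(\omega+2Wl)\cdot x}.$$

The coefficients on the right are probabilities of almost surely disjoint events, so they sum to at most one. The right side therefore differs from $e^{i\omega\cdot x}$ by at most $2(1-\hat F(\omega))$. Averaging over the standard normal spectral distribution gives, uniformly in $x$,

$$\mathbb E\Big(f(x)-h^D\sum_zF(x-z)f(z)\Big)^2\le4\Pr\big(\sqrt{1+\eta}\,\|\xi\|>W\big)=o(1/N).$$

Keep only the $O(L^D)$ lattice points with $\|z\|\le C_1\sqrt L$. If $C_1$ is large and $\|x\|^2\le2bL$, the omitted weights have absolute sum at most $1/N$. The mean squared error then remains $o(1/N)$. The region $\|x\|^2>2bL$ has probability $o(1/N)$, and $r(x,x)\le1$ there.

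*Error from the jitter.* Define the density

$$\rho=(1-\eta)\frac{\sqrt p}{\int\sqrt p}+\eta\rho_0,$$

where $\rho_0$ is the probability density proportional to $e^{-\|x\|}$. Repeat each retained point $z$ exactly $\lceil mh^D\rho(z)\rceil$ times. The total is at most $(1+o(1))m+O(L^D)$.

In the linear predictor above, replace $f(z)$ by the average of its jittered copies. The variance $r(x,x)$ is at most the mean squared error of this predictor. Integrating against $p$ gives

$$\mathbb Et\le o(1)+\frac{\epsilon N}{m}\int F(v)^2\,\Xi_h(v)\,dv,\qquad\Xi_h(v)=h^D\sum_{z\in h\mathbb Z^D}\frac{p(z+v)}{\rho(z)}.$$

Since $\rho\ge\eta\rho_0$, we have $\Xi_h(v)\le Ce^{\|v\|}$. Thus $e^{-\eta\|v\|^2}\Xi_h(v)$ is uniformly bounded. As a Riemann sum, it tends to $\int p/\rho$ when $(h,v)\to0$. The probability density $n_WG_W^2$ concentrates at zero as $W\to\infty$. Hence

$$\int F^2\,\Xi_h=(1+o(1))\,n_W\int\frac p\rho\le(1+o(1))\,\frac{n_W}{1-\eta}\Big(\int\sqrt p\Big)^2.$$

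Now use $n_W=(1+\eta)^Dn_{\sqrt{2L}}$ and (7). ∎

## Appendix B. Solution of the Obstacle Problem

We prove Proposition 11. The map $\phi$ was found from the Schwarz function of the free boundary (Davis, 1974). Similar parametrizations are used for matrix models (Kostov, 2000). The verification below needs neither theory.

**Step 1: positive sine series.** We use a classical observation of Fejér. If $d_1>d_3>\cdots$ decreases to zero, then

$$\sum_jd_j\sin jx>0\qquad(0<x<\pi). \tag{11}$$

This follows by summation by parts from $\sum_{j<2n}\sin jx=\sin^2(nx)/\sin x$.

To apply it, write

$$c_j=\frac{\cosh j\tau-1}{\cosh j\tau-A}\cdot\frac1{2\sinh^2(j\tau/2)}.$$

The first factor strictly decreases in $j$. For $0<s\le\tau/2$, each of

$$1,\qquad j,\qquad\cosh js,\qquad\sinh js$$

is non-increasing in $j$ after division by $\sinh(j\tau/2)$, as logarithmic differentiation shows. Consequently $c_j$ times any two factors from this list, possibly with different values of $s$, is strictly decreasing. This includes $c_j\sinh j\tau$, so $e_j$ strictly decreases to zero.

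**Step 2: the domain.** The function $\phi$ is holomorphic for $|\operatorname{Re}s|<\tau$. Consider it on the rectangle of points $s=s_1+is_2$ with $0\le s_1\le\tau/2$ and $0\le s_2\le\pi$. There

$$\phi(s)=\sum_jc_j\cosh js_1\cos js_2+i\sum_jc_j\sinh js_1\sin js_2.$$

For $0<s_2<\pi$, (11) shows that $\partial_{s_2}\operatorname{Re}\phi<0$, and that $\operatorname{Im}\phi>0$ if $s_1>0$. The sides are therefore mapped injectively as follows:

- the side $s_1=0$ goes to the slit $\mathcal I=[-\phi(0),\phi(0)]$;
- the sides $s_2=0$ and $s_2=\pi$ go to $\pm[\phi(0),\phi(\tau/2)]$;
- the side $s_1=\tau/2$ goes to a graph in the upper half-plane joining $\pm\phi(\tau/2)$.

These images form a Jordan curve. By the argument principle, $\phi$ maps the open rectangle conformally onto the region $\mathcal D_+$ under the graph. Also $\phi'\ne0$ on each open side. Let $\mathcal D$ be the union of $\mathcal D_+$, its reflection in the real axis, and the open interval between them.

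**Step 3: the function.** The poles of $Y$ are cancelled by zeros of $\phi'$, so $V$ is holomorphic near the rectangle. Define

$$U(\phi(s))=\operatorname{Re}\big[\phi(s)^2/b-V(s)\big].$$

Extend $U$ to $\mathcal D$ by $U(\bar w)=U(w)$, and set $U=2w_2^2$ outside $\mathcal D$.

We have $\sum_je^{-js}=1/(2\sinh s)$ and

$$c_j\big[\cosh j(\tau-s)-A\cosh js\big]=e^{-js}-e_j\sinh js.$$

Thus $Y(s)=\phi(\tau-s)-A\phi(s)$ for $0<s_1<\tau$. Since $A=1+1/b$, at $w=\phi(s)$ we obtain

$$\partial_1U-i\,\partial_2U=2\phi(s)/b+2Y(s)=2\big(\phi(\tau-s)-\phi(s)\big), \tag{12}$$

where the last expression is used for $s_1>0$.

**Step 4: boundary behaviour.** On the side $s_1=\tau/2$ we have $\tau-s=\bar s$. There (12) equals $-4iw_2$, so $U$ and $2w_2^2$ have the same gradient. Both vanish at $\phi(\tau/2)$. They therefore agree along the graph, and $U$ is $C^1$ across it.

On the sides $s_2=0$ and $s_2=\pi$, (12) is real. By reflection, $U$ is harmonic in $\mathcal D\setminus\mathcal I$.

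On the side $s_1=0$, the function $Y$ is purely imaginary. So $\partial_1U=2w_1/b$, and $U(w)=w^2/b-V(0)$ on $\mathcal I$. The derivative from above is

$$\partial_2U=\frac1{\sin s_2}+2\sum_je_j\sin js_2>0.$$

The distributional Laplacian of $U$ is therefore non-negative away from the four points $\pm\phi(0)$ and $\pm\phi(\tau/2)$. These points are removable because $U$ is continuous. Hence $U$ is subharmonic on $\mathbb C$.

**Step 5: the prior obstacle.** In $\mathcal D_+$, (12) and (11) give

$$\partial_2(U-2w_2^2)=-2\operatorname{Im}\big(\phi(\tau-s)+\phi(s)\big)=4\sum_jc_j\cosh\frac{j\tau}2\,\sinh\!\Big(j\big(\tfrac\tau2-s_1\big)\Big)\sin js_2>0.$$

So $U-2w_2^2$ increases along vertical lines until it reaches zero on the graph. This proves (U1).

**Step 6: the maximum.** On the real line, $U(w)-w^2/b$ equals $-V(0)$ on $\mathcal I$. It equals $-V(s)$ at $w=\pm\phi(s)$ for $0\le s\le\tau/2$, and it is below $-V(\tau/2)$ further out. Its maximum is therefore $-V_*$. Since $U\le0$ on $\mathbb R$, we have $V(s)\ge\phi(s)^2/b$, and so

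$$V_*\ge\phi(0)^2/b>0. \tag{13}$$

By (8), this proves the proposition for $\mu=V_*$. For other values of $\mu$, replace $U(w)$ by $cU(w/\sqrt c)$ with $c=\mu/V_*$. ∎

## Appendix C. Properties of the Critical Curve

We prove Lemma 7. On $(0,\tau/2]$ we have $Y'<0$, and $Y$ falls from $+\infty$ to $-\phi(\tau/2)/b$. Since $V'=-2Y\phi'$, the minimum of $V$ is at the unique zero of $Y$, and $V_*<V(0)$. This zero is simple, so it depends analytically on $\tau$. With (13), this proves the first claim.

*The limit $\tau\downarrow\alpha$.* Here $c_1\to\infty$ and $e_1/c_1\to\sinh\alpha$, while the terms with $j\ge3$ stay bounded. Uniformly on $[0,\tau/2]$,

$$\phi(s)/c_1=\cosh s+o(1),\qquad Y(s)\phi'(s)/c_1^2=-\sinh\alpha\,\sinh^2s+o(1).$$

Using $1/b=2\sinh^2(\alpha/2)$, we obtain

$$\frac{V(s)}{c_1^2}=\frac\alpha2\sinh\alpha+2\sinh\alpha\int_0^s\sinh^2v\,dv+o(1).$$

Thus $V(0)/V_*\to1$ and $\theta(\tau)\to2/(b\alpha\sinh\alpha)=1-a_c$.

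*The limit $\tau\to\infty$.* For $s\ge0$ we have $\cosh js\le e^{(j-1)s}\cosh s$ and $\sinh js\le je^{(j-1)s}\sinh s$. On $[0,\tau/2]$, each of the series $\phi$, $\phi'$ and $\sum_je_j\sinh js$ therefore equals its first term times $1+O(e^{-\tau})$. To the same relative accuracy, $c_1=2e^{-\tau}$ and $e_1=Ac_1$. Hence

$$\frac{2Y(s)\phi'(s)}{c_1}=1-Ae^{2s-\tau}+O(e^{-\tau}),\qquad\frac{2\phi(\tau/2)^2}{c_1}=1+O(e^{-\tau}).$$

Writing $x=\tau-2s$ and integrating,

$$2V(s)/c_1=x-1+Ae^{-x}+O(\tau e^{-\tau}).$$

The main term has minimum $\log A$, attained at $x=\log A$. It follows that

$$a(\tau)=\frac{\tau-1}{\log A}+o(1),\qquad\theta(\tau)\sim\frac{4e^{-\tau}}{b\log A}.$$

Eliminating $\tau$ finishes the proof. ∎

## Appendix D. The Radius of the K-means Centres

Fix $\theta\in(0,1)$, let $M\le N^\theta$, and put $\nu=13b\theta$. We show that with high probability all optimal centres satisfy $\|z\|^2\le\nu L$. Pagès and Sagna (2012) study the analogous radius for optimal quantizers of a distribution.

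First, with high probability some centre $z_0$ has norm at most a constant $C_0$. Otherwise, for large $C_0$, the objective would exceed $\sum_n\|x_n\|^2$, which a single centre at the origin achieves.

Suppose a centre $z$ has $\|z\|^2>\nu L$. Each covariate assigned to it is at least as close to $z$ as to $z_0$, and so has norm at least $(\sqrt{\nu L}-C_0)/2$. Reassigning these covariates to $z_0$ costs at most

$$\sum_n(\|x_n\|+C_0)^2\,\mathbf 1\big\{\|x_n\|\ge(\sqrt{\nu L}-C_0)/2\big\}\le N^{1-13\theta/4+o(1)}$$

with high probability, by Markov's inequality.

Now divide $[0,1]^D$ into $m^D$ equal cubes, with $m=\lceil(N^\theta+1)^{1/D}\rceil$. By Chernoff's bound, with high probability every cube has at least $cNm^{-D}$ covariates within $1/(8m)$ of its midpoint. Some cube has no centre in its interior. In that cube these covariates are at least $3/(8m)$ from every centre. Moving $z$ to the midpoint saves at least

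$$\tfrac c8Nm^{-D-2}\ge c'N^{1-3\theta}.$$

For large $N$ the saving exceeds the cost, which contradicts optimality. ∎
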